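# Sharp limits of the second-order sequential optimality condition AKKT2 in Banach spaces

Claude

*Autonomous unpublished manuscript*

In $\mathbb R^n$, every local minimizer of a smooth constrained problem satisfies the second-order sequential optimality condition AKKT2. We study how much of this survives in a Banach space, for finitely many $C^2$ constraints. Call a minimizer *stable* if violating the constraints by $\eta$ lowers the local optimal value by $o(1)$ as $\eta\to0$. We prove that AKKT2 holds at all stable minimizers if and only if the space has an equivalent 2-uniformly smooth norm. In every other space we construct a linear objective and a $C^\infty$ description of a half-space for which no point passes the AKKT2 test below a fixed tolerance.

For a $p$-smooth norm, $1\le p<2$, and data of smoothness order $r\in(2,4]$, stability at rate $O(\eta^\gamma)$ with $\gamma>(2-p)/(r-p)$ restores AKKT2, provided that there is a single constraint or $r\le 2+p/2$. This exponent is sharp in $\ell_p$ and $L^p(0,1)$. For $C^2$ data, a linear rate suffices in every Banach space, and in these two spaces no slower rate does. For several constraints and $r>2+p/2$, the critical exponent is determined only within a factor of two.

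*Keywords:* nonlinear programming; sequential optimality conditions; uniform smoothness; calmness; augmented Lagrangian

## 1. Introduction

Let $X$ be a real Banach space and consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in E),\qquad c_i(x)\le0\ \ (i\in I),\tag{1.1}$$

where $E$ and $I$ are finite and all functions are twice continuously Fréchet differentiable. We write $L(x,\lambda)=f(x)+\sum_i\lambda_ic_i(x)$. For a feasible $x^*$, we set $A(x^*)=\{i\in E\cup I:c_i(x^*)=0\}$.

A second-order method for (1.1) stops when it finds a nearly feasible point at which the Lagrangian has a small gradient and almost no negative curvature along the constraints. Andreani *et al.* (2017) turned this test into an optimality condition. Their definition, given for $X=\mathbb R^n$, makes sense in any $X$.

**Definition 1.1** A feasible point $x^*$ satisfies AKKT2 if there are $x^k\to x^*$, scalars $\theta_k\ge0$ and $\delta_k\to0$, and multipliers $\lambda^k$, nonnegative on $I$ and zero outside $A(x^*)$, such that

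$$\|\nabla L(x^k,\lambda^k)\|\le\delta_k,\tag{1.2}$$

$$\nabla^2L(x^k,\lambda^k)(d,d)+\theta_k\sum_{i\in A(x^*)}\langle\nabla c_i(x^k),d\rangle^2\ge-\delta_k\|d\|^2\quad\text{for all }d\in X.\tag{1.3}$$

The original definition has one tangent multiplier $\theta$ for each constraint. Replacing these by their maximum gives the form above.

Theorem 3.4 of that article shows that, in $\mathbb R^n$, every local minimizer satisfies AKKT2. The test can therefore always be met near a solution, however degenerate the constraints are. Later work strengthened the condition (Haeser, 2018; Li *et al.*, 2025a), extended it to conic constraints (Fukuda & Okabe, 2023; Li *et al.*, 2025b) and relaxed the accompanying constraint qualifications (Andreani *et al.*, 2025, 2026). These results are finite dimensional.

The first-order condition AKKT, which omits (1.3), has been studied in Banach spaces by Kanzow *et al.* (2018) and Börgens *et al.* (2020). The latter authors prove its necessity in reflexive spaces under weak semicontinuity assumptions, and give a counterexample in $\ell_1$ with infinitely many constraints. Arutyunov (2000) obtains second-order conditions in infinite dimensions without constraint qualifications, but these concern Fritz John multipliers at the minimizer itself.

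On the geometric side, Borwein & Preiss (1987) derived second-order information from smooth norms. Wang (2026) recently characterized the spaces with an equivalent 2-uniformly smooth norm through the existence of proximal subgradients of continuous concave functions. Counterexamples to that property are necessarily nonsmooth, since a $C^2$ function has a proximal subgradient everywhere. We know of no earlier result that identifies when AKKT2 is necessary in a Banach space.

Our results concern stable minimizers (Definition 2.1). Stability is automatic in finite dimensions, and it implies AKKT in every Banach space. At second order the situation is different.

1. AKKT2 holds at all stable minimizers if and only if $X$ has an equivalent 2-uniformly smooth norm (Theorem 5.6). Thus it holds in $L^p(0,1)$ for $2\le p<\infty$. It can fail for $p<2$, for $p=\infty$, and in $c_0$ and $C[0,1]$.
2. Let the norm be $p$-smooth, $1\le p<2$, and let the data have order $r\in(2,4]$. Suppose that there is one constraint or that $r\le2+p/2$. Then AKKT2 holds at minimizers that are stable with an exponent greater than
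$$\gamma^*(p,r):=\frac{2-p}{r-p}$$
(Theorems 3.3 and 3.4). In $\ell_p$ and $L^p(0,1)$ it can fail at the exponent $\gamma^*(p,r)$ itself (Theorem 4.2).
3. For $C^2$ data, calmness implies AKKT2 in every Banach space. In $\ell_p$ and $L^p(0,1)$, $p<2$, no slower rate of stability does (Theorems 3.3 and 4.2).

Section 2 fixes the terminology. Section 3 contains the positive results, and Section 4 shows that their exponents are sharp. Section 5 constructs a counterexample in an arbitrary space without an equivalent 2-uniformly smooth norm. Consequences for algorithms are given in Section 6, and the remaining questions in Section 7.

## 2. Definitions and preliminary results

We use $\nabla$ and $\nabla^2$ for Fréchet derivatives in $x$, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of $\mathbb R^N$. Second differences are written

$$D^2F(x;d):=F(x+d)+F(x-d)-2F(x).$$

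The vector $c^+(x)$ has entries $c_i(x)$ for $i\in E$ and $\max\{0,c_i(x)\}$ for $i\in I$. The infeasibility of $x$ is $v(x):=|c^+(x)|$.

A $C^2$ function has *order* 2. It has order $r\in(2,3]$ if its second derivative is locally Hölder with exponent $r-2$. It has order $r\in(3,4]$ if it has a third derivative that is locally Hölder with exponent $r-3$.

**Definition 2.1** A feasible point $x^*$ is a *stable minimizer* if, for some $R>0$,

$$\omega(\eta):=\sup\{f(x^*)-f(x):\|x-x^*\|\le R,\ v(x)\le\eta\}\to0\quad\text{as }\eta\downarrow0 .$$

It is *$\gamma$-stable*, $0<\gamma\le1$, if $\omega(\eta)=O(\eta^\gamma)$ for some $R$. Equivalently, $f(x)\ge f(x^*)-Mv(x)^\gamma$ near $x^*$ for some $M$. A 1-stable minimizer is called *calm*.

A stable minimizer is a local minimizer. By weak compactness of balls, the converse holds if $X$ is reflexive and $f$ and $v$ are weakly sequentially lower semicontinuous. Related semicontinuity hypotheses are used at first order by Kruger & Mehlitz (2022). Calmness is the classical condition for exact penalization (Burke, 1991). It holds at any local minimizer where the constraints have a Lipschitz error bound.

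**Definition 2.2** Let $1\le p\le2$. A norm is *$p$-smooth* if, for some $K$,

$$\|x+d\|^p+\|x-d\|^p\le2\|x\|^p+K\|d\|^p\quad\text{for all }x,d.\tag{2.1}$$

A space is *$p$-smoothable* if it has an equivalent $p$-smooth norm.

Every norm is 1-smooth. For $p>1$, (2.1) is the usual notion of $p$-uniform smoothness, and it implies reflexivity. The norms of $\ell_p$ and $L^p$, $1\le p<\infty$, are $\min\{p,2\}$-smooth. See Deville *et al.* (1993, Chapters IV and V). Neither stability nor AKKT2 changes when the norm is replaced by an equivalent one.

We need two variational principles.

**Lemma 2.3** Let $F$ be continuous and bounded below on a closed ball $B\subset X$. Let $x_0\in B$ and $\varepsilon,\tau>0$.

(a) (Ekeland, 1974) There is $y\in B$ such that $F(y)\le F(x_0)$ and $F(x)\ge F(y)-\varepsilon\|x-y\|$ for all $x\in B$.

(b) (Borwein & Preiss, 1987; Borwein & Zhu, 2005, Theorem 2.5.2) If $F(x_0)\le\inf_BF+\varepsilon$, there are $y,z_0,z_1,\ldots\in B$ such that $\tau\|y-x_0\|^2\le\varepsilon$ and $y$ minimizes $F+\tau\sum_{j\ge0}2^{-j}\|\cdot-z_j\|^2$ on $B$.

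## 3. When AKKT2 is a necessary optimality condition

In this section $x^*$ is a stable minimizer. We discard the inactive constraints and normalize so that $x^*=0$ and $f(0)=0$. Let $B$ be a closed ball centered at $0$, of radius $R\le1/2$, that is admissible in Definition 2.1. We take it small enough that the data and the derivatives under consideration are bounded on $B$, and Hölder there when so assumed. The letter $C$ denotes constants independent of the parameters that tend to a limit and of the unit vector $d$.

Let $P_\rho:=f+\frac\rho2v^2$. For $y\in X$ and $\lambda=\rho c^+(y)$ we have $\nabla P_\rho(y)=\nabla L(y,\lambda)$. The functions $t^2/2$ and $\max\{0,t\}^2/2$ have 1-Lipschitz derivatives, so

$$D^2P_\rho(y;d)\le D^2L(\cdot,\lambda)(y;d)+\frac\rho2\sum_\pm|c(y\pm d)-c(y)|^2 .\tag{3.1}$$

### 3.1 *Spaces with a 2-smooth norm*

The first result is the penalty argument of Andreani *et al.* (2017), with Lemma 2.3(b) in place of compactness.

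**Theorem 3.1** If $X$ is 2-smoothable, every stable minimizer satisfies AKKT2.

*Proof.* Assume (2.1) with $p=2$, and fix $\eta>0$. On $B$ we have $P_\rho\ge-\omega(\eta)$ where $v\le\eta$. For large $\rho$ we also have $P_\rho\ge0$ where $v>\eta$. Hence $\varepsilon:=1/\rho-\inf_BP_\rho$ tends to zero as $\rho\to\infty$.

Apply Lemma 2.3(b) to $P_\rho$ with $x_0=0$ and $\tau=\sqrt\varepsilon$. Then $\|y\|^2\le\tau$, so $y$ is interior to $B$ for large $\rho$. The perturbation is $8R\tau$-Lipschitz on $B$, and its second differences are at most $2K\tau\|d\|^2$. With $\lambda=\rho c^+(y)$ this gives $\|\nabla L(y,\lambda)\|\le8R\tau$, and $D^2P_\rho(y;sd)\ge-2K\tau s^2\|d\|^2$ for small $s$. Using (3.1), dividing by $s^2$ and letting $s\to0$, we obtain

$$\nabla^2L(y,\lambda)(d,d)+\rho|\nabla c(y)d|^2\ge-2K\tau\|d\|^2 .$$

Now let $\rho\to\infty$. □

### 3.2 *Spaces with a $p$-smooth norm*

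For $p<2$, the error $\tau s^p$ produced by the norm is not $O(s^2)$, and we cannot let $s\to0$ first. We therefore measure curvature with steps of a prescribed length.

**Lemma 3.2** Assume (2.1). Let $F\ge-\Delta$ be continuous on $B$, let $x_0\in B$ satisfy $F(x_0)\le0$, and let $\tau>0$ and $0<s\le1$. There is $y\in B$ with

$$F(y)\le F(x_0),\qquad\tau\|y-x_0\|^p\le\Delta,$$

and with the following property. If $\|y\|+s<R$ and $F$ is differentiable at $y$, then

$$\|\nabla F(y)\|\le3\tau,\qquad D^2F(y;sd)\ge-(K+2)\tau s^p\quad\text{whenever }\|d\|=1.$$

*Proof.* Apply Lemma 2.3(a) to $F+\tau\|\cdot-x_0\|^p$ with $\varepsilon=\tau s^{p-1}\le\tau$. The added term is nonnegative, is $2\tau$-Lipschitz on $B$, and has second differences at most $K\tau s^p$ for steps of length $s$. □

Take $p=1$, $F=P_\rho$, $x_0=0$, $\Delta=\varepsilon$ and $\tau=s=\sqrt\varepsilon$, with $\varepsilon$ as in the proof of Theorem 3.1. The lemma then shows that stable minimizers satisfy (1.2) in every Banach space.

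If a function $\phi$ among the data has order $r>2$, Taylor's formula gives

$$|D^2\phi(y;sd)-s^2\nabla^2\phi(y)(d,d)|\le Cs^r\qquad(\|d\|=1,\ \|y\|+s\le R).\tag{3.2}$$

For $r>3$ this uses the cancellation of the cubic terms. For $r=2$, continuity of $\nabla^2\phi$ at $0$ shows that the left-hand side is $o(s^2)$, uniformly in $d$, as $(y,s)\to(0,0)$.

**Theorem 3.3** AKKT2 holds at $x^*$ in each of the following cases:

(a) $X$ is any Banach space and $x^*$ is calm;

(b) $X$ is $p$-smoothable with $1\le p<2$, the data have order $r\in(2,2+p/2]$, and $x^*$ is $\gamma$-stable for some $\gamma>\gamma^*(p,r)$.

*Proof.* In case (a) put $p=\gamma=1$ and $r=2$. Choose $\beta>2-p$ so close to $2-p$ that

$$2+\beta-2\beta/\gamma>0\qquad\text{and, in case (b),}\qquad r-2+\beta-\beta/\gamma>0.\tag{3.3}$$

This is possible. At $\beta=2-p$ the two inequalities read $\gamma>\gamma^*(p,2+p/2)$ and $\gamma>\gamma^*(p,r)$, and $\gamma^*$ decreases in $r$. Fix $\beta'\in(2-p,\beta)$. For $s\downarrow0$ set

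$$\eta=s^{\beta/\gamma},\qquad\rho=s^\beta/\eta^2,\qquad\tau=s^{\beta'}.$$

By $\gamma$-stability,

$$P_\rho\ge s^\beta\left(\tfrac12(v/\eta)^2-M(v/\eta)^\gamma\right)\quad\text{on }B .$$

Thus $P_\rho\ge-Cs^\beta$ on $B$, and $P_\rho(y)\le0$ implies $v(y)\le C\eta$.

Apply Lemma 3.2 to $P_\rho$ with $x_0=0$, and put $\lambda=\rho c^+(y)$. Then

$$\|y\|^p\le Cs^{\beta-\beta'}\to0,\qquad|\lambda|\le Cs^{\beta-\beta/\gamma},\qquad\|\nabla L(y,\lambda)\|\le3\tau\to0 .$$

In case (b), (3.3) gives $|\lambda|s^{r-2}\to0$. In case (a), $\lambda$ is bounded. So in both cases

$$D^2L(\cdot,\lambda)(y;sd)=s^2\nabla^2L(y,\lambda)(d,d)+o(s^2),$$

uniformly over unit vectors $d$. Moreover, $|c(y\pm sd)-c(y)|^2\le2s^2|\nabla c(y)d|^2+Cs^4$. Lemma 3.2 and (3.1) now yield

$$\nabla^2L(y,\lambda)(d,d)+2\rho|\nabla c(y)d|^2\ge-C\tau s^{p-2}-C\rho s^2-o(1).$$

The right-hand side tends to zero by (3.3) and the choice of $\beta'$. □

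### 3.3 *A single constraint*

The restriction $r\le2+p/2$ comes from the term $\rho s^2$, that is, from the curvature of the penalty. With one constraint we can use a penalty that is linear along the whole step.

**Theorem 3.4** Let $X$ be $p$-smoothable with $1\le p<2$. Suppose that (1.1) has one constraint, of either type, and that the data have order $r\in(2,4]$. If $x^*$ is $\gamma$-stable for some $\gamma>\gamma^*(p,r)$, then AKKT2 holds at $x^*$.

*Proof.* Let $a^*$ be the supremum of the $a\in(0,1]$ for which $x^*$ is $a$-stable. If $a^*=1$, Theorem 3.3(b) applies with the order $\min\{r,2+p/2\}$. Assume therefore that $\gamma^*(p,r)<a^*<1$. Choose $\sigma$ and $t$ with

$$\frac1{r-p}<\sigma<\frac{a^*}{2-p},\qquad\max\{\sigma(2-p),\,a^*-\sigma\}<t<a^*.$$

Next choose $0<a<a^*<b<1$ so close to $a^*$ that

$$t<e:=\frac{a(1-b)}{1-a},\qquad b<t+\sigma .\tag{3.4}$$

Since $r-p\le\min\{r,3\}$ and $(r-2)/(r-p)=1-\gamma^*(p,r)$, we also have

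$$\sigma\min\{r,3\}>1,\qquad\sigma(r-2)>1-b.\tag{3.5}$$

Shrink $B$ so that $f\ge-Mv^a$ on $B$. As $x^*$ is not $b$-stable, there are points $x_k\to0$ with $f(x_k)<-2v(x_k)^b$. For large $k$ they are infeasible. Suppressing the index $k$, put

$$\eta=v(x_k),\qquad\mu=\eta^{b-1},\qquad s=\eta^\sigma,\qquad\tau=\eta^t,\qquad F=f+\mu v .$$

Then $F(x_k)<-\eta^b$, while on $B$

$$F\ge\min_{u\ge0}(\mu u-Mu^a)=-C\mu^{-a/(1-a)}=-C\eta^e .$$

Lemma 3.2 with $x_0=x_k$ gives a point $y$ with $F(y)<-\eta^b$ and $\|y-x_k\|^p\le C\eta^{e-t}\to0$. Since $F\ge0$ at feasible points of $B$, the point $y$ is infeasible. Let $\lambda=\mu\operatorname{sign}c(y)$, which is positive for an inequality constraint. Near $y$ we have $F=L(\cdot,\lambda)$, so $\|\nabla L(y,\lambda)\|\le3\tau$.

Let $d$ be a unit vector with $\nabla^2L(y,\lambda)(d,d)\le0$. For $|u|\le s$ and large $k$, Taylor's formula, (3.4) and (3.5) give

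$$L(y+ud,\lambda)\le-\eta^b+3\tau s+C\mu s^{\min\{r,3\}}<0 .$$

At a zero of $c$ in $B$ we have $L=f\ge0$. Hence $c$ does not vanish on the segment $[y-sd,y+sd]$, and $F=L(\cdot,\lambda)$ there. By Lemma 3.2 and (3.2),

$$\nabla^2L(y,\lambda)(d,d)\ge-C\tau s^{p-2}-C\mu s^{r-2}.$$

The right-hand side tends to zero because $t>\sigma(2-p)$ and by (3.5). Thus AKKT2 holds with $\theta_k=0$. □

## 4. Sharpness of the stability exponent

**Example 4.1** (AKKT2 fails at an isolated feasible point) Let $1\le p\le2$. Let $\psi$ be an even convex $C^2$ function on $\mathbb R$, positive away from $0$, with $\psi(0)=\psi''(0)=0$. On $\ell_p$ consider

$$\text{minimize }-\sum_ix_i^2\quad\text{subject to}\quad c(x):=\sum_i\psi(x_i)\le0 .\tag{4.1}$$

The data are $C^2$, because $\|x\|_\infty\le\|x\|_2\le\|x\|_p$ and $\psi''$ is uniformly continuous on bounded intervals. The only feasible point is $0$, and it is a KKT point.

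Take any $x\in\ell_p$ and $\lambda\ge0$. Since $x_i\to0$, there are two indices $i\ne j$ with $\lambda\psi''(x_i)\le1$ and $\lambda\psi''(x_j)\le1$. Some $d\ne0$ supported on $\{i,j\}$ satisfies $\langle\nabla c(x),d\rangle=0$. For this $d$,

$$\nabla^2L(x,\lambda)(d,d)\le-\|d\|_2^2\le-\tfrac12\|d\|_p^2 .\tag{4.2}$$

So (1.3) cannot hold with $\delta_k<1/2$.

For $p=2$, the example shows that stability cannot be dropped from Theorem 3.1. For $p<2$, it matches the rates in Theorems 3.3 and 3.4.

**Theorem 4.2** Let $1\le p<2$, and let $X$ be $\ell_p$ or $L^p(0,1)$. In each of the following cases there is a problem on $X$, with one convex inequality constraint, that has a global minimizer with the stated stability at which AKKT2 fails.

(a) For any $r\in(2,4]$, the data have order $r$ and the minimizer is $\gamma^*(p,r)$-stable. For $r=4$ the data are polynomials.

(b) For any positive function $w$ with $w(\eta)/\eta\to\infty$ as $\eta\downarrow0$, the data are $C^2$, the minimizer is stable, and $\omega(\eta)\le w(\eta)$ for small $\eta$.

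*Proof.* First let $X=\ell_p$. We use (4.1), with $R=1$ in Definition 2.1.

(a) Take $\psi(t)=|t|^r$, so that $c$ has order $r$. The exponent $\gamma=\gamma^*(p,r)$ satisfies $2=(1-\gamma)p+\gamma r$. On the unit ball, Hölder's inequality gives

$$\sum_ix_i^2\le\Big(\sum_i|x_i|^p\Big)^{1-\gamma}\Big(\sum_i|x_i|^r\Big)^\gamma\le c(x)^\gamma .$$

(b) Replacing $w(\eta)$ by $\min\{w(\eta),\sqrt\eta\}$, we may assume that $w(\eta)\to0$. Put $t_\eta=\eta^{1/(2-p)}$. Since $\eta/w(\eta)\to0$, we can choose $\psi''$ even, continuous, nondecreasing on $[0,\infty)$ and zero only at $0$, with

$$\psi''(t_\eta/2)\ge16\eta/w(\eta)\quad\text{for small }\eta.$$

Monotonicity gives $\psi(t)\ge t^2\psi''(t/2)/8$. Let $\|x\|_p\le1$ and $c(x)\le\eta$. Splitting the coordinates according to whether $|x_i|\le t_\eta$, we get for small $\eta$

$$\sum_ix_i^2\le t_\eta^{2-p}+\frac{8\eta}{\psi''(t_\eta/2)}\le\eta+\frac{w(\eta)}2\le w(\eta).$$

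Finally, there is a norm-one operator $L^p(0,1)\to\ell_p$ with an isometric right inverse, given by normalized averages over disjoint intervals. Composing the data with this operator preserves both the bound on $\omega$ and (4.2). □

The polynomial case shows that smoothness beyond order four does not lower the exponent. In particular, consider one $C^\infty$ constraint and a $C^\infty$ objective. Then $\gamma$-stability implies AKKT2 in all Banach spaces if and only if $\gamma>1/3$.

## 5. Failure of AKKT2 in every space that is not 2-smoothable

Example 4.1 relies on the coordinates of $\ell_p$. In a general space we use finite dyadic martingales instead. We turn them into bounded smooth functions that have a direction of positive curvature at every point, and then into the level sets of a constraint.

### 5.1 *Trees of small cost*

A *tree* in a Banach space $W$ is a finite rooted binary tree with a vector $x_\nu\in W$ at each node $\nu$. The root carries $0$. Every node $\nu$ that is not a leaf has two children $\nu\pm$, with $x_{\nu\pm}=x_\nu\pm d_\nu$ and $d_\nu\ne0$. Put $\kappa_\nu=0$ at the leaves and

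$$\kappa_\nu=\|d_\nu\|^2+\tfrac12(\kappa_{\nu+}+\kappa_{\nu-})$$

elsewhere. The *cost* of the tree is the value of $\kappa$ at the root.

The next lemma is a weak-type form of the renorming theorem of Pisier (1975), and we do not claim it as new. We include a proof of the version we need. Its last step follows the passage from bump functions to norms in Fabian *et al.* (1983).

**Lemma 5.1** If $W$ is not 2-smoothable, then for all $R,\delta>0$ there is a tree in $W$ of cost less than $\delta$ whose leaves all have norm at least $R$.

*Proof.* Suppose not. By scaling, there is $a>0$ such that every tree whose leaves have norm at least 1 costs at least $4a$. Let $w(x)$ be the infimum of the costs of the trees with $\|x+x_\nu\|\ge1$ at every leaf. Then $w$ is even and $0\le w\le4$. Moreover, $w(x)=0$ for $\|x\|\ge1$, and $w(x)\ge a$ for $\|x\|\le1/2$. Joining two trees under a new root shows that

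$$D^2w(x;d)\ge-2\|d\|^2 .$$

It follows that $w(x+d)-w(x)\le\|d\|^2+\frac12\big(w(x+2d)-w(x)\big)$. After $j$ iterations,

$$w(x+d)-w(x)\le2^j\|d\|^2+4\cdot2^{-j}.$$

For $0<\|d\|\le1$, choose $j\ge0$ with $1\le2^j\|d\|\le2$. Together with $0\le w\le 4$, this shows that $w$ is 6-Lipschitz.

Let $b=\max\{0,a-w\}^2$. On $[0,\infty)$, the derivative of $u\mapsto\max\{0,a-u\}^2$ lies in $[-2a,0]$ and is 2-Lipschitz. Hence $D^2b(x;d)\le(4a+72)\|d\|^2$. Also, $b(x)=0$ for $\|x\|\le1/2$, and $b(x)=a^2$ for $\|x\|\ge1$. The function

$$\Phi(x)=\int_0^\infty b(x/t)\,t\,dt$$

is therefore even and 2-homogeneous, with $\frac12a^2\|x\|^2\le\Phi(x)\le2a^2\|x\|^2$.

If $\|d\|\le\|x\|/2$, only $t\in[\|x\|/2,3\|x\|]$ contributes to $D^2\Phi(x;d)$, which is then at most $(4a+72)(\log6)\|d\|^2$. Otherwise, the upper bound on $\Phi$ gives $D^2\Phi(x;d)\le36a^2\|d\|^2$. Thus $D^2\Phi(x;d)\le K\|d\|^2$ for some $K$.

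Let $\Psi(x)$ be the infimum of $\sum_i\alpha_i\Phi(x_i)$ over all convex combinations $x=\sum_i\alpha_ix_i$. It is convex, even and 2-homogeneous, and it has the same two-sided bounds as $\Phi$. Translating the $x_i$ by $\pm d$ gives $D^2\Psi(x;d)\le K\|d\|^2$. So $\sqrt\Psi$ is an equivalent 2-smooth norm, a contradiction. □

### 5.2 *Small functions with positive curvature everywhere*

The existence of a direction of positive curvature is not a convex condition on the Hessian, so mollification need not preserve it. It can be preserved when a finite maximum is smoothed. The next lemma is similar in spirit to the smoothing of $q$-convex functions by Diederich & Fornæss (1985).

Given a finite set $\mathcal E\subset\mathbb R^N$, we say that $u$ is *$\mathcal E$-curved at $z$* if $\nabla^2u(z)(e,e)>1$ for some $e\in\mathcal E$.

**Lemma 5.2** Let $Q\subset\mathbb R^N$ be compact, and let $\mathcal E$ span $\mathbb R^N$. Let $S$ be the maximum of finitely many $q_i\in C^\infty(\mathbb R^N)$. Suppose that $q_i$ is $\mathcal E$-curved at every $z\in Q$ with $q_i(z)=S(z)$. Then $S$ is a uniform limit of $C^\infty$ functions that are $\mathcal E$-curved at every point of $Q$.

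*Proof.* The points of $Q$ at which $q_i$ is not $\mathcal E$-curved form a compact set on which $q_i<S$. So the hypothesis persists if small constants are added to the $q_i$. By Sard's theorem, we can choose these constants arbitrarily small and such that, for $i\ne j$, we have $\nabla q_i\ne\nabla q_j$ wherever $q_i=q_j$. Assume that this has been done.

The functions $u_\beta=\beta^{-1}\log\sum_i\exp(\beta q_i)$ converge uniformly to $S$ as $\beta\to\infty$. With $\alpha_i=\exp(\beta q_i)/\sum_j\exp(\beta q_j)$,

$$\nabla^2u_\beta(e,e)=\sum_i\alpha_i\nabla^2q_i(e,e)+\beta\sum_{i<j}\alpha_i\alpha_j\langle\nabla q_i-\nabla q_j,e\rangle^2 .\tag{5.1}$$

Suppose that $\beta_k\to\infty$ and that $u_{\beta_k}$ is not $\mathcal E$-curved at $z_k\in Q$. Along a subsequence, $z_k\to z$ and the weights converge. A weight with a positive limit belongs to an index with $q_i(z)=S(z)$.

If there are two such indices, their gradients differ at $z$. Then (5.1) tends to $+\infty$ for some $e\in\mathcal E$. If there is only one, say $i$, the lower limit of (5.1) is at least $\nabla^2q_i(z)(e,e)$, which exceeds 1 for some $e\in\mathcal E$. Both cases contradict the choice of $z_k$. □

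**Lemma 5.3** Let $Y$ be a Banach space that is not 2-smoothable. Let $W\subset Y$ be a closed subspace of finite codimension, let $F\subset Y$ be a finite-dimensional subspace, and let $R>0$ and $0<\delta<1$. Then there exist

- a linear map $\pi:Y\to\mathbb R^N$, for some $N$, with $|\pi y|_\infty\le\|y\|$ and $F\subset\ker\pi$,
- a finite set $\mathcal D$ of unit vectors of $W$, and
- a function $u\in C^\infty(\mathbb R^N)$ with $|u|\le\delta$,

such that $u$ is $\pi(\mathcal D)$-curved at every point of $Q=[-R,R]^N$.

*Proof.* *Step 1: the map $\pi$.* Choose finitely many norm-one functionals such that, at each $y\in F$, one of them has absolute value at least $\|y\|/2$. Intersect $W$ with their kernels. Then $\operatorname{dist}(y,F)\ge\|y\|/3$ for $y\in W$. The space $W$ is not 2-smoothable, because otherwise $Y\cong W\oplus\mathbb R^k$ would be. By Lemma 5.1, it contains a tree of cost less than $\delta/2$ whose leaves have norm at least $4(2R+1)$.

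For each leaf vector and each increment $y$ of this tree, the Hahn–Banach theorem gives a functional of norm less than 1 that vanishes on $F$ and exceeds $\|y\|/4$ at $y$. Let these $N$ functionals be the components of $\pi$.

We may assume that $\pi(W)=\mathbb R^N$. Indeed, take independent $w_1,\dots,w_N\in W$, and a bounded linear map $\pi'$ that vanishes on $F$ and sends them to the standard basis. The determinant of the vectors $(\pi+t\pi')w_j$ is a monic polynomial in $t$. So we can replace $\pi$ by $\pi+t\pi'$ with a small $t$, keeping the strict inequalities above. We now have

$$|\pi d_\nu|\ge\tfrac14\|d_\nu\|\ \text{ at non-leaves},\qquad|\pi x_\nu|_\infty\ge2R+1\ \text{ at leaves}.\tag{5.2}$$

Let $\mathcal D$ consist of the normalized vectors $d_\nu$ and $w_j$. Then $\pi(\mathcal D)$ spans $\mathbb R^N$.

*Step 2: a nonsmooth function.* For a non-leaf $\nu$ put

$$h_\nu(s)=-\kappa_\nu+\tfrac s2(\kappa_{\nu-}-\kappa_{\nu+})+\tfrac34s^2\|d_\nu\|^2 .$$

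Then

$$h_\nu(0)=-\kappa_\nu,\qquad h_\nu(\pm1)=-\kappa_{\nu\pm}-\tfrac14\|d_\nu\|^2,\tag{5.3}$$

and $h_\nu\le0$ on $[-1,1]$ by convexity. Choose a finite set $Z\subset Q$ such that every $z\in Q$ satisfies $16|z-a|^2<\delta/2$ for some $a\in Z$. For $a\in Z$ define the sup-convolutions

$$S_{a,\nu}(z)=\max_{|s|\le1}\Big\{h_\nu(s)-16\,|z-a-\pi(x_\nu+sd_\nu)|^2\Big\},\qquad S=\max_{a,\nu}S_{a,\nu}.$$

By (5.2), the expression in braces is a strictly concave quadratic in $s$. Clearly $S\le0$. Taking the root and $s=0$ shows that $S>-\delta$ on $Q$.

Suppose that $z\in Q$ and $S_{a,\nu}(z)=S(z)$. We claim that the maximizing $s$ is not $\pm1$. If $\nu\pm$ is a leaf, the value at $s=\pm1$ is at most $-16$, by (5.2). If it is not a leaf, (5.3) shows that the node $\nu\pm$ with $s=0$ gives a strictly larger value. This proves the claim.

Consequently, $S_{a,\nu}$ is a quadratic polynomial near $z$. Replacing $(z,s)$ by $(z+t\pi d_\nu,s+t)$ leaves the squared distance unchanged. Hence

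$$\nabla^2S_{a,\nu}(z)(\pi d_\nu,\pi d_\nu)\ge h_\nu''=\tfrac32\|d_\nu\|^2,$$

and $S_{a,\nu}$ is $\pi(\mathcal D)$-curved at $z$.

*Step 3: smoothing.* For each $(a,\nu)$, take a smooth cutoff $\zeta$ with values in $[0,1]$ that equals 1 near the compact set $\{z\in Q:S_{a,\nu}(z)=S(z)\}$ and is supported where $S_{a,\nu}$ is smooth. Put $q_{a,\nu}=\zeta S_{a,\nu}-(1-\zeta)$. Since $S>-1$ on $Q$, we have $q_{a,\nu}\le S$ on $Q$, with equality exactly on that compact set.

Lemma 5.2, applied to the $q_{a,\nu}$, gives a smooth function $u$ that is $\pi(\mathcal D)$-curved on $Q$ and satisfies $|u|<\delta$ there. Finally, multiply $u$ by a cutoff that equals 1 near $Q$ and is supported in $\{|u|<\delta\}$. □

Call a function *locally cylindrical* if, on each ball, it agrees with a $C^\infty$ function of finitely many continuous linear functionals. Such a function is $C^\infty$. On bounded sets it is weakly continuous, and each of its derivatives is bounded.

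**Proposition 5.4** If $Y$ is not 2-smoothable, there are locally cylindrical functions $U_0,U_1:Y\to[-1,1]$ with the following property. For every $y\in Y$ and $i\in\{0,1\}$ there is a unit vector $d$ such that $\nabla^2U_i(y)(d,d)\ge1/2$ and $U_{1-i}$ is constant on every line parallel to $d$.

*Proof.* We define $\pi_n,\mathcal D_n,u_n,\zeta_n$ for $n\ge1$ by induction, starting from $\zeta_{-1}=\zeta_0=1$. Choose $0<\delta_n\le2^{-n}$ with $\delta_n\sup\|\nabla^2\zeta_{n-2}\|\le1/2$. Obtain $\pi_n,\mathcal D_n,u_n$ from Lemma 5.3 with

$$W=\bigcap_{j<n}\ker\pi_j,\qquad F=\operatorname{span}\bigcup_{j<n}\mathcal D_j,\qquad R=n+1,\qquad\delta=\delta_n .$$

Let $\zeta_n:Y\to[0,1]$ be a smooth function of $\pi_ny$ that equals 0 when $|\pi_ny|_\infty\le n$ and 1 when $|\pi_ny|_\infty\ge n+1$. By construction, $\pi_j$ vanishes on $\mathcal D_n$ for all $j\ne n$. Set

$$U_i(y)=\sum_{n\ge1,\ n\equiv i\ (\mathrm{mod}\ 2)}\zeta_{n-2}(y)\,u_n(\pi_ny).$$

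Only finitely many terms are nonzero on any ball, and $|U_i|\le1$.

Given $y$ and $i$, let $n$ be the least index of parity $i$ with $|\pi_ny|_\infty\le n+1$. Then $\zeta_{n-2}(y)=1$. Choose $d\in\mathcal D_n$ with $\nabla^2u_n(\pi_ny)(\pi_nd,\pi_nd)>1$. The function $U_{1-i}$ does not vary in the direction $d$. In $U_i$, only the terms $n$ and $n+2$ do. At $y$, the second derivative along $d$ exceeds 1 for the first term and is at least $-1/2$ for the second. □

### 5.3 *The counterexample*

Let $X$ be a Banach space that is not 2-smoothable. Up to an equivalent norm, $X=\mathbb R\times Y$ with $\|(t,y)\|=|t|+\|y\|$, where $Y$ is not 2-smoothable.

**Theorem 5.5** There is a $C^\infty$ function $c\ge0$ on $X$, weakly continuous on bounded sets and with each derivative bounded on bounded sets, such that the problem

$$\text{minimize }-t\quad\text{subject to}\quad c(t,y)\le0\tag{5.4}$$

has the following properties.

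(a) The feasible set is $\{t\le0\}$. Every point $(0,y)$ is a stable global minimizer, and $P_\rho$ is bounded below on $X$ for every $\rho>0$.

(b) For every $x\in X$ and $\lambda\in\mathbb R$ with $\|\nabla L(x,\lambda)\|\le1/3$, there is $e\ne0$ such that

$$\langle\nabla c(x),e\rangle=0,\qquad\nabla^2L(x,\lambda)(e,e)\le-\tfrac1{27}\|e\|^2 .$$

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[1,2]$ and has support in $(3/4,3)$. Put $\chi_k(t)=\chi(2^kt)$ for $k\ge1$. Let $\chi_0$ equal $\chi$ on $(-\infty,1]$ and 1 on $[1,\infty)$. The supports of $\chi_j$ and $\chi_k$ are disjoint if $|j-k|\ge2$. For every $t>0$ there is a $k$ with $\chi_k(t)=1$, and hence $\chi_k'(t)=0$.

With $\sigma_k=\sigma2^{-k}$, define for $t>0$

$$\varphi(t,y)=t-\sum_{k\ge0}\chi_k(t)\,\sigma_k^2\,U_{k\bmod2}(y/\sigma_k).$$

On the support of $\chi_k$ we have $\sigma_k^2\le\frac43\sigma^2t$. Also, $\sigma_k^2(|\chi_k'|+|\chi_k''|)\le C\sigma^2$. So, for a sufficiently small $\sigma>0$,

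$$t/2\le\varphi\le2t,\qquad1/2\le\partial_t\varphi\le2,\qquad|\partial_t^2\varphi|\le1 .\tag{5.5}$$

We now flatten $\varphi$ at $t=0$. Let $\vartheta(s)=s\exp(-1/s)$ for $s>0$, and $\vartheta(s)=0$ otherwise. For $j\ge1$, the function $g_j=\vartheta(\varphi-2^{-j})$ vanishes when $0<t\le2^{-j-1}$. Extended by zero to $t\le0$, it is locally cylindrical. Choose $0<a_j\le2^{-j}$ such that $a_jg_j$ and its derivatives up to order $j$ are bounded by $2^{-j}$ on the ball of radius $j$ about the origin. Then $c=\sum_ja_jg_j$ has the asserted regularity. It vanishes for $t\le0$. For $t>0$,

$$c=G\circ\varphi,\qquad G(s)=\sum_{j\ge1}a_j\vartheta(s-2^{-j}).$$

The function $G$ is smooth, $G(0)=0$, $G'>0$ on $(0,\infty)$, and $G$ grows linearly at infinity. Since $c(t,y)\ge G(t/2)$ for $t>0$, part (a) follows, with $\omega(\eta)\le2G^{-1}(\eta)$.

For (b), let $x=(t,y)$. If $t\le0$, then $\nabla c(x)=0$ and $\|\nabla L(x,\lambda)\|=1$. Hence $t>0$. With $\mu=\lambda G'(\varphi(x))$, the hypothesis reads

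$$|\mu\,\partial_t\varphi-1|\le\tfrac13,\qquad\|\mu\nabla_y\varphi\|\le\tfrac13 .$$

By (5.5), $\mu\ge1/3$ and $\|\nabla_y\varphi\|\le\frac12\partial_t\varphi$.

Choose $k$ with $\chi_k(t)=1$. Let $d$ be the unit vector given by Proposition 5.4 for $U_{k\bmod2}$ at $y/\sigma_k$. Near $t$, only the terms $k$ and $k\pm1$ occur in $\varphi$, and the latter do not vary along $d$. Since $\chi_k'(t)=0$, we obtain

$$\nabla_y^2\varphi(x)(d,d)\le-\tfrac12,\qquad\langle\partial_t\nabla_y\varphi(x),d\rangle=0 .$$

Put $e=(\xi,d)$ with $\xi=-\langle\nabla_y\varphi,d\rangle/\partial_t\varphi$. Then $|\xi|\le1/2$ and $\langle\nabla\varphi(x),e\rangle=0$. Therefore $\langle\nabla c(x),e\rangle=0$, and

$$\nabla^2L(x,\lambda)(e,e)=\mu\nabla^2\varphi(x)(e,e)\le\mu\left(\xi^2-\tfrac12\right)\le-\tfrac1{12}\le-\tfrac1{27}\|e\|^2 .\qquad\square$$

**Theorem 5.6** For a Banach space $X$, the following are equivalent:

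(a) $X$ is 2-smoothable;

(b) every stable minimizer of every problem (1.1) on $X$ satisfies AKKT2;

(c) every local minimizer of every problem (1.1) on $X$ with weakly sequentially continuous data satisfies AKKT2.

*Proof.* Theorem 3.1 shows that (a) implies (b). A 2-smoothable space is reflexive, so the minimizers in (c) are stable, and (a) also implies (c). If (a) fails, Theorem 5.5 contradicts both (b) and (c). □

Smoothness of the norm without the uniform bound (2.1) is not enough. The space $c_0$ has an equivalent norm that is $C^\infty$ away from the origin (Deville *et al.*, 1993, Chapter V), yet Theorem 5.5 applies to it.

## 6. Consequences for algorithms

### 6.1 *The second-order augmented Lagrangian method*

Theorem 5.5(b) holds at every point of $X$, for every multiplier, and with a direction that the tangent term in (1.3) does not see. So no algorithm applied to (5.4) can satisfy (1.2) and (1.3) with a tolerance below $1/27$. The same is true of any stronger stopping test.

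Consider Algorithm 1 of Andreani *et al.* (2017). Its augmented Lagrangian $L_\rho$ is the function $P_\rho$ for the shifted constraints $\tilde c_i=c_i+\bar\lambda_i/\rho$, where $\bar\lambda$ is a multiplier estimate that is nonnegative on $I$. With $\lambda=\rho\tilde c^+(x)$, each iteration asks for a point $x$ such that

$$\|\nabla L(x,\lambda)\|\le\varepsilon,\qquad\nabla^2L(x,\lambda)(d,d)+\rho\sum_{i\in J}\langle\nabla c_i(x),d\rangle^2\ge-\varepsilon\|d\|^2\quad\text{for all }d,\tag{6.1}$$

where $J=E\cup\{i\in I:\tilde c_i(x)\ge0\}$.

**Corollary 6.1** A Banach space $X$ is 2-smoothable if and only if (6.1) has a solution for every $\varepsilon>0$ whenever $L_\rho$ is bounded below on $X$.

*Proof.* Let $X$ be 2-smoothable. Repeat the argument of Theorem 3.1 with $\rho$ fixed, on unit balls centered along a minimizing sequence of $L_\rho$. Inequalities with $\tilde c_i(y)<0$ do not affect $L_\rho$ near $y$, so they can be omitted from (3.1) as $s\to0$. This gives (6.1).

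Otherwise, consider (5.4). There $L_\rho\ge P_\rho$ is bounded below, while (6.1) has no solution for $\varepsilon<1/27$. □

### 6.2 *Size of the multipliers in finite dimensions*

The exponent $\gamma^*(p,r)$ also has a meaning for families of problems on $(\mathbb R^n,\|\cdot\|_p)$. Let $1\le p<2$ and $2<r\le2+p/2$, and suppose that all constraints are active at the minimizer.

If $\gamma>\gamma^*(p,r)$, the proof of Theorem 3.3(b) produces a point within $\varepsilon$ of the minimizer that satisfies (1.2) and (1.3) with tolerance $\varepsilon$. Its multipliers $\lambda$ and $\theta$ are bounded in terms of $\varepsilon,p,r,\gamma,M,R$ and the bounds on the data. The dimension does not enter.

At $\gamma=\gamma^*(p,r)$ no such bound exists. Restrict (4.1), with $\psi(t)=|t|^r$, to $\mathbb R^n$, $n\ge2$. All the constants just listed are then independent of $n$. Every point of the unit ball has two coordinates of absolute value at most $(n-1)^{-1/p}$. By the argument for (4.2), condition (1.3) at such a point, with a tolerance below $1/2$, forces

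$$\lambda>\frac{(n-1)^{(r-2)/p}}{r(r-1)} .$$

## 7. Final remarks

At a stable minimizer with finitely many constraints, the first-order sequential condition holds in every Banach space. The second-order condition is guaranteed exactly in the 2-smoothable ones. In $\ell_p$ and $L^p(0,1)$ with $p<2$, we have found the exact stability requirement for $C^2$ data, and the critical exponent for data of order at most $2+p/2$ and for a single constraint of any higher order.

Two questions are not settled here. For several constraints and $2+p/2<r\le4$, Theorems 3.3 and 4.2 only place the critical exponent between $(2-p)/(r-p)$ and $2(2-p)/(4-p)$. In $c_0$ and $L^\infty$, the exponents for $p=1$ are sufficient and stability alone is not, but we do not know the critical rate.
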